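# A SHORT PROOF OF DEVROYE'S PERFORMANCE BOUND FOR THE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For kernel estimates $f_n$ of a density $f$ on the real line, Devroye (1988) gave an asymptotic lower bound on $\mathbf E\{\int|f_n-f|\}$ in terms of $n$, $\int\sqrt f$ and the characteristic function of $f$, under four regularity conditions on the kernels. We prove this bound by correlating $f_n(x)-f(x)$ with the sine of an auxiliary sum. The proof is self-contained, improves the constant, and asks only that the kernels be nonrandom and integrable, with Fourier transforms tending to one. A short supplement shows that, with the original constant, the bound holds uniformly over all nonrandom integrable kernels.

**KEY WORDS AND PHRASES.** Kernel estimate, $L_1$ error, lower bounds, characteristic function, duality.

**AMS SUBJECT CLASSIFICATIONS.** 62G07, 60E15.

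## 1. Introduction.

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on the real line. The kernel estimate (Rosenblatt, 1956; Parzen, 1962) and its expected $L_1$ error are

$$f_n(x)=\frac1n\sum_{j=1}^nK_n(x-X_j),\qquad J_n=\mathbf E\left\{\int|f_n-f|\right\}.$$

Throughout, a **kernel** is a real integrable Borel function that does not depend on the data. Its shape may change with $n$.

How small can $J_n$ be for a given $f$? Watson and Leadbetter (1963) answered the corresponding $L_2$ question in terms of the characteristic function of $f$. In $L_1$, Devroye and Penrod (1984) obtained a bound of order $n^{-2/5}$ for rescalings of a bounded even density with compact support, and Devroye (1989) showed that $J_n\ge1/\sqrt{528n}$ for all densities and all kernels integrating to one. The $L_1$ counterpart of the Watson–Leadbetter bound is Theorem 1 of Devroye (1988), which reflects both the tails and the smoothness of $f$. That theorem is our subject. We do not revisit the saturation and attainability results of the same paper.

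The original proof, which is the only published one we know, separates the bias from the random fluctuation. It bounds the fluctuation by symmetrization, the sharp Khintchine inequality (Szarek, 1976; Haagerup, 1978), fourth moment estimates, and almost everywhere limits of three convolutions. The regularity conditions are there to control these moments and limits.

We avoid estimating the moments of the kernel. Instead, we multiply $f_n(x)-f(x)$ by a random variable of absolute value at most one, chosen so that the expectation of the product can be computed exactly. The result is a covariance, and its integral over $x$ is found by Fubini's theorem. The complete proof is in section 4. Section 5 contains the extension to all kernels, which is not needed for Devroye's theorem.

## 2. The main result.

Write $|S|$ for the Lebesgue measure of a set $S$, and put

$$\varphi(t)=\int e^{itx}f(x)\,dx,\qquad \psi_n(t)=\int e^{itx}K_n(x)\,dx,\qquad \Phi(u)=\big|\{t:|\varphi(t)|\ge u\}\big|.$$

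For $c>0$, define

$$\Psi_c(n,f)=\inf_{0\le u\le1}\max\left(u,\ c\sqrt{\frac{\Phi(2u)}{n}}\right).$$

By the Riemann–Lebesgue lemma, $\Phi(u)<\infty$ for every $u>0$. Hence $\Psi_c(n,f)\to0$ as $n\to\infty$.

Devroye calls $\{K_n\}$ **regular** under the following conditions.

- **A.** $\int K_n=1$, $M=\sup_n\int|K_n|<\infty$, and $\int_{|x|>\delta}|K_n|\to0$ for each $\delta>0$.
- **B.** Each $K_n$ lies in $L_1\cap L_4$.
- **C.** If $g_n$ stands for $K_n$, $K_n^2/\int K_n^2$ or $K_n^4/\int K_n^4$, then $g_n*g\to g$ almost everywhere for every $g\in L_1$.
- **D.** $\int K_n^4=o\big(n(\int K_n^2)^2\big)$.

Under A, we have $|\psi_n(t)-1|\le M\delta|t|+2\int_{|x|>\delta}|K_n|$ for every $\delta>0$, so $\psi_n(t)\to1$ for every $t$. This is the only consequence of regularity that we use.

**THEOREM 1.** *Let $f$ be any density, and let $\{K_n\}$ be kernels with $\psi_n(t)\to1$ for every $t$. If*

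$$0<c<\frac{\int\sqrt f}{4\sqrt{\pi e}},$$

*where the right-hand side may be infinite, then $J_n\ge\Psi_c(n,f)$ for all sufficiently large $n$.*

## 3. Discussion of Theorem 1.

**Devroye's statement.** Let $\{K_n\}$ be regular. If $\int\sqrt f<\infty$, the value $c=\int\sqrt f/(8\sqrt{2\pi})$ is admissible because $e<8$. Thus, for all large $n$,

$$J_n\ge\inf_{0\le u\le1}\max\left(u,\ \frac{\int\sqrt f\,\sqrt{\Phi(2u)}}{8\sqrt{2\pi n}}\right).$$

If $\int\sqrt f=\infty$, then $c=\sqrt T$ is admissible for every $T>0$. Thus, for all large $n$,

$$J_n\ge\inf_{0\le u\le1}\max\left(u,\ \left(\frac{T\,\Phi(2u)}n\right)^{1/2}\right).$$

These are the two assertions of Theorem 1 of Devroye (1988), without the factor $1+o(1)$. In the first, $c$ may be enlarged by any factor below $\sqrt{8/e}=1.715\ldots$. □

**The standard kernel estimate.** If $K_n(x)=h^{-1}L(x/h)$, the theorem applies whenever $L\in L_1$, $\int L=1$ and $h\to0$. We need neither $nh\to\infty$ nor an integrable unimodal majorant of $L$. The kernel need not even be square integrable. □

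**Comparison with moment arguments.** The Khintchine step of the original proof can be shortened by familiar means, such as Hölder's inequality in the form $\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}/(\mathbf EZ^4)^{1/2}$, or a normal approximation as in Devroye and Györfi (1985). These substitutions still call for pointwise asymptotics of the moments of $K_n(x-X_1)$, and so for conditions like B–D. Even for the standard estimate, checking C for a general density takes a theorem of Lebesgue differentiation type. The proof below omits this whole stage. Beyond basic integration theory, it uses only Plancherel's identity and the Riemann–Lebesgue lemma. □

**Sources of the ideas.** Bounding an $L_1$ norm by testing against a bounded complex product is a classical device. Lemma 1 uses a unimodular variant of the products $\prod(1+iW_j)$ that go back to Salem and Zygmund (1947). The covariance calculation in Lemma 2 is a weighted bilinear version of the variance calculation of Watson and Leadbetter (1963). The bias inequality (5), and its use on the level sets of $|\varphi|$, are taken from Devroye (1988); see also Devroye and Györfi (1985, p. 139). □

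## 4. Two lemmas and the proof of Theorem 1.

**LEMMA 1.** *Let $(Y_j,W_j)$, $1\le j\le n$, be independent copies of a pair $(Y,W)$ of real random variables with $\mathbf E|Y|<\infty$, $|W|\le1$, $\mathbf EW=0$ and $\mathbf EW^2\le1/(2n)$. Then*

$$\mathbf E\left|\frac1n\sum_{j=1}^nY_j\right|\ge\frac{|\mathbf E\{YW\}|}{\sqrt e}.$$

PROOF. Let $\Theta=\sum_j\arcsin W_j$, so that

$$e^{i\Theta}=\prod_{j=1}^n\left(\sqrt{1-W_j^2}+iW_j\right).$$

Each factor has the real mean $r=\mathbf E\sqrt{1-W^2}\ge1-\mathbf EW^2\ge1-1/(2n)$. Multiply by $Y_j$, take expectations using independence, and keep the imaginary part:

$$\mathbf E\{Y_j\sin\Theta\}=r^{n-1}\,\mathbf E\{YW\}.$$

Now average over $j$, and use $|\sin\Theta|\le1$ and $r^{-(n-1)}\le\big(1+\frac1{2n-1}\big)^{n-1}\le\sqrt e$. □

**LEMMA 2.** *Let $n$, $f$ and the kernel $K_n$ be arbitrary, and let $S=-S$ be a Borel set with $0<|S|<\infty$. Then*

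$$J_n\ge\frac{\rho_n(S)}{2\sqrt e}\int\min\left(f,\sqrt{\frac{|S|\,f}{\pi n}}\right),\qquad\text{where}\quad\rho_n(S)=\frac1{|S|}\int_S|\psi_n|\,(1-|\varphi|).$$

PROOF. Write $\psi_n=\sigma|\psi_n|$, with $\sigma=1$ where $\psi_n=0$. Put $m=|S|/(2\pi)$ and

$$G(x)=\frac1{2\pi}\int_S\overline{\sigma(t)}\,e^{itx}\,dt,\qquad a(y)=\frac1{\max\big(2m,\sqrt{2nmf(y)}\,\big)}.$$

The function $G$ is real because $\sigma(-t)=\overline{\sigma(t)}$. Also $|G|\le m$, and $\int G^2=m$ by Plancherel's identity.

Let $X,X'$ be independent with density $f$, and set $V_x=a(X)G(x-X)$. The weight $a$ is chosen so that, for every $x$,

$$|V_x|\le\frac12,\qquad \mathbf EV_x^2=\int a^2(y)f(y)\,G^2(x-y)\,dy\le\frac1{2nm}\int G^2=\frac1{2n}.$$

For almost all $x$, the variable $Y=K_n(x-X)-f(x)$ is integrable. Lemma 1 with $W=V_x-\mathbf EV_x$ then gives

$$\sqrt e\;\mathbf E|f_n(x)-f(x)|\ \ge\ \mathbf E\{YW\}=\mathbf E\Big\{a(X)\,G(x-X)\big(K_n(x-X)-K_n(x-X')\big)\Big\}.\tag{1}$$

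By the definition of $G$, for all real $y,z$,

$$\int G(x-y)K_n(x-z)\,dx=\frac1{2\pi}\int_S|\psi_n(t)|\,e^{it(z-y)}\,dt.\tag{2}$$

Integrate (1) over $x$, apply (2), and average over $X'$. Fubini's theorem applies because $a$ and $G$ are bounded and $K_n$ is integrable. We obtain

$$\sqrt e\,J_n\ \ge\ \mathbf E\left\{\frac{a(X)}{2\pi}\int_S|\psi_n(t)|\Big(1-\operatorname{Re}\big(\varphi(t)e^{-itX}\big)\Big)\,dt\right\}\ \ge\ \rho_n(S)\int maf.$$

It remains to note that $maf=\frac12\min\big(f,\sqrt{2mf/n}\,\big)$ and $2m=|S|/\pi$. □

**PROOF OF THEOREM 1.** Take $S_n=\{t:|\psi_n(t)|\ge1/2\}$. This set is symmetric, and it is bounded by the Riemann–Lebesgue lemma. Since $\psi_n\to1$ pointwise, Fatou's lemma gives $|S_n|\to\infty$. For every $\eta>0$, the average of $|\varphi|$ over $S_n$ is at most $\eta+\Phi(\eta)/|S_n|$. This average therefore tends to zero, and

$$\liminf_{n\to\infty}\rho_n(S_n)\ge\frac12.\tag{3}$$

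On the set where $f\ge\epsilon^2$, we have $f\ge\epsilon\sqrt{f/\pi}$. Lemma 2 thus yields, for every $\epsilon>0$,

$$J_n\ge\left(\frac{\rho_n(S_n)}{2\sqrt{\pi e}}\int_{f\ge\epsilon^2}\sqrt f\right)\min\left(\epsilon,\sqrt{\frac{|S_n|}n}\right).$$

By (3), the assumption on $c$, and monotone convergence, we can fix $\epsilon\in(0,1/c)$ so that the first factor exceeds $c$ for all large $n$. For these $n$,

$$J_n\ge c\min\left(\epsilon,\sqrt{\frac{|S_n|}n}\right)>0.\tag{4}$$

Next, for all $t$,

$$|\varphi(t)|\,|1-\psi_n(t)|=\left|\mathbf E\int e^{itx}\big(f(x)-f_n(x)\big)\,dx\right|\le J_n.\tag{5}$$

Hence $|\varphi(t)|\ge2J_n$ implies $t\in S_n$, and so $|S_n|\ge\Phi(2J_n)$.

Let $n$ be so large that (4) holds and $\Psi_c(n,f)\le c\epsilon$. If $J_n\ge c\epsilon$, we are done. Otherwise $J_n<1$, and (4) gives $J_n\ge c\sqrt{\Phi(2J_n)/n}$. Taking $u=J_n$ in the definition of $\Psi_c$ shows that $\Psi_c(n,f)\le J_n$. □

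## 5. Uniformity: the class of all kernels.

Lemma 2 places no condition on the kernel. We can therefore bound the error of the best kernel for each $n$, even when it is chosen with knowledge of $f$.

**THEOREM 2.** *Let $f$ be any density, and let*

$$0<c<\frac{1-1/\sqrt2}{2\sqrt{\pi e}}\int\sqrt f.$$

*Then, for all sufficiently large $n$,*

$$\inf_{K_n}\mathbf E\left\{\int|f_n-f|\right\}\ge\Psi_c(n,f),$$

*where the infimum is over all nonrandom real integrable kernels.*

Since

$$\frac{1-1/\sqrt2}{2\sqrt{\pi e}}=0.0501\ldots>0.0498\ldots=\frac1{8\sqrt{2\pi}},$$

both of Devroye's inequalities, as displayed in section 3, remain true with all of A–D removed. The proof needs one more fact.

**LEMMA 3.** *If $\Omega=\{t:\varphi(t)\ne0\}$, then $\int|\varphi|^2\le|\Omega|/2$.*

Apart from conventions about supports, this is a case of the result of Kolountzakis and Révész (2006) that intervals are extremal in Turán's problem among subsets of the line of given measure. We give a direct proof.

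PROOF. For $0<\lambda<1$, the set $B_\lambda=\{|\varphi|^2>\lambda\}$ is open and nonempty. If $\varphi(s+t)=0$, then $e^{isX_1}$ and $e^{-itX_1}$ are orthonormal. Bessel's inequality for the constant $1$ then gives $|\varphi(s)|^2+|\varphi(t)|^2\le1$. Therefore $B_\lambda+B_{1-\lambda}\subseteq\Omega$.

If $P\subseteq B_\lambda$ and $Q\subseteq B_{1-\lambda}$ are compact and nonempty, the translates $P+\min Q$ and $Q+\max P$ lie in $\Omega$ and share only one point. So $|P|+|Q|\le|\Omega|$, and consequently $|B_\lambda|+|B_{1-\lambda}|\le|\Omega|$. (This is the usual proof of the one-dimensional Brunn–Minkowski inequality.) Integrate over $\lambda$, using $\int_0^1|B_\lambda|\,d\lambda=\int|\varphi|^2$. □

**PROOF OF THEOREM 2.** Suppose that for infinitely many $n$ there is a kernel $K_n$ with $J_n<\Psi_c(n,f)$. All limits below are taken along these $n$. We have $J_n\to0$, so $\psi_n\to1$ pointwise on $\Omega$ by (5).

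If $|\Omega|=\infty$, Fatou's lemma gives $|\{|\psi_n|\ge1/2\}|\to\infty$. The proof of Theorem 1 used its hypothesis on the kernels only to obtain this limit. Since $1-1/\sqrt2<1/2$, that proof applies to our $c$ and gives $J_n\ge\Psi_c(n,f)$ eventually, a contradiction.

If $|\Omega|<\infty$, use $S_n=\Omega$ instead. This set is symmetric, open and nonempty. By Fatou's lemma, the Cauchy–Schwarz inequality and Lemma 3,

$$\liminf_{n\to\infty}\rho_n(\Omega)\ge1-\frac1{|\Omega|}\int|\varphi|\ge1-\left(\frac1{|\Omega|}\int|\varphi|^2\right)^{1/2}\ge1-\frac1{\sqrt2}.$$

With this in place of (3), the present assumption on $c$ yields (4) as before. In particular $J_n>0$, so $|S_n|=|\Omega|\ge\Phi(2J_n)$. The last paragraph of the proof of Theorem 1 now gives the same contradiction. □
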